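\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cC}{{\cal C}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cR}{{\cal R}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\indent{\bf #1}}
\newcommand{\state}[2]{\par\vspace{0.3cm}\indent{\sc #1.} {\it #2}\par\vspace{0.15cm}}
\newcommand{\pf}{\indent{\sc Proof.} }
\newcommand{\QED}{\hfill Q.E.D.\par\vspace{0.2cm}}

\begin{document}

\begin{center}
{\bf THE LIKELIHOOD RATIO AND UNION-INTERSECTION TESTS FOR CONE ALTERNATIVES ARE
$D$-INADMISSIBLE: MULTINORMAL MEAN WITH UNKNOWN COVARIANCE MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\small
\parbox{0.92\textwidth}{A multinormal mean is tested against a closed convex cone, the covariance
matrix being completely unknown. If the cone has dimension at least two and is not a linear
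subspace, we prove that the likelihood ratio test, the union-intersection test and their conditional
versions are $d$-inadmissible, whatever the sample size and the critical value. Each is beaten by a
test that has the same rejection probability at every null point, has strictly larger power at
every nonzero mean and every covariance matrix, and respects all linear symmetries of the cone.
Among cones with interior points, the two tests are thus $d$-admissible exactly when they reduce to
Student's or Hotelling's test. This answers the question left open by Tsai (2017a) for the
likelihood ratio test, and corrects the admissibility theorems stated there for the
union-intersection test.}
\end{center}

\noindent{\small{\it AMS subject classification}: 62C15, 62H15.}

\head{1. Introduction and basic notions.} Let $X_1,\ldots,X_n$, $n\ge p+1$, be a random sample from
$N_p(\theta,\Sigma)$, where nothing is known about the positive definite (p.d.) matrix $\Sigma$. For
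a closed convex cone $\cC\subseteq R^p$ we study the problem
\[
H_0:\theta=0\quad\hbox{vs.}\quad H_1:\theta\in\cC\setminus\{0\}. \tag{1.1}
\]
The usual examples are the positive orthant and a halfspace. A test $\phi$ is {\it $d$-admissible}
if no test $\psi$ satisfies
\[
E_{0,\Sigma}\psi\le E_{0,\Sigma}\phi,\qquad E_{\theta,\Sigma}\psi\ge E_{\theta,\Sigma}\phi
\qquad(\theta\in\cC\setminus\{0\},\ \Sigma\hbox{ p.d.}) \tag{1.2}
\]
with at least one strict inequality. A test of size $\alpha$ is {\it $\alpha$-admissible} if no
test of size at most $\alpha$ has at least the same power throughout $H_1$ and more power
somewhere; see Lehmann (1986).

When $\cC=R^p$, the likelihood ratio test (LRT) and the union-intersection test (UIT) both equal
Hotelling's $T^2$-test, which Stein (1956) proved admissible. For other cones the LRT is due to
Perlman (1969), and the UIT statistic was studied by Silvapulle (1995) and by Sen and Tsai (1999).
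Tang (1994) and Wang and McDermott (1998) showed that the LRT for the orthant is
$\alpha$-inadmissible. Their tests enlarge its rejection region and so raise the probability of a
type I error. They therefore leave $d$-admissibility undecided. Perlman and Wu (1999) defended the
LRT by disputing the criterion of $\alpha$-admissibility itself.

Theorems 4.3 and 4.4 of Tsai (2017a) assert that the UIT is $d$-admissible and $\alpha$-admissible
for a halfspace, and $d$-admissible for the orthant. The $d$-admissibility of the LRT is posed
there as an open problem. Tsai (2024) repeats the assertions and expects the LRT for the orthant to
be $d$-admissible too. We decide the matter for both tests and for every cone with interior points.
The answer is negative except in the classical cases. In particular, the two theorems just cited
are false for every $p\ge2$.

The closest earlier results that we know are those of Marden and Perlman (1980). For a linear
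subspace $\cC$ they characterized the tests that are admissible among invariant tests, and deduced
that Rao's $U$-test, the UIT of that problem, is inadmissible. Marden and Perlman (1990) found
inadmissible step-down procedures in Hotelling's problem; see also the complete class theorems of
Marden (1982). That approach needs a simple null hypothesis, which is obtained from a group acting
transitively on the covariance matrices. The orthant, like most cones, has no such group. We borrow
two ideas. One, familiar from complete class theory, is that a non-analytic acceptance boundary
stands in the way of admissibility. The other is the observation of Perlman (1969) that linear maps
can open a cone until it is almost a halfspace.

In Section 2 we define the tests and show that the convexity on which Tsai's proofs rest does not
hold. In Section 3 we construct a local modification of the halfspace test that increases the
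power, up to a small error. In Section 4 we superpose linear images of this modification so that
each error is absorbed by the gains, and obtain the main results, Theorems 4.1 and 4.2. No complete
class theorem is needed. Section 5 describes a form of the union-intersection principle that does
give $d$-admissible tests.

\head{2. The tests and their acceptance regions.} With $\bar X$ the sample mean, put
\[
X=n^{1/2}\bar X,\qquad V=\sum_{i=1}^nX_iX_i',\qquad S=V-XX'. \tag{2.1}
\]
The sufficient statistic $W=(X,V)$ takes values in the open set
$\cX=\{w=(x,V)\mid V-xx'\hbox{ is p.d.}\}$. Its Lebesgue density there is
\[
\kappa(\theta,\Sigma)\,m(w)\exp\{\nu'x-\tfrac12\tr\Omega V\},\qquad
\nu=n^{1/2}\Sigma^{-1}\theta,\quad\Omega=\Sigma^{-1}, \tag{2.2}
\]
where $m(w)=\det(V-xx')^{(n-p-2)/2}$ and $\kappa(\theta,\Sigma)$ is a constant multiple of
$(\det\Sigma)^{-n/2}e^{-n\theta'\Sigma^{-1}\theta/2}$. A nonsingular matrix $h$ acts on $\cX$ by
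$hw=(hx,hVh')$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$e_1,\ldots,e_p$ for the standard basis.

For a closed cone $K$, convex or not, and with $S=V-xx'$, let
\[
Q(w)=x'S^{-1}x,\qquad D_K(w)=\min_{u\in K}\,(x-u)'S^{-1}(x-u). \tag{2.3}
\]
These functions are continuous, and $0\le D_K\le Q$. The UIT statistic is $Q-D_\cC$, the squared
length of the projection of $X$ on $\cC$ in the metric $S^{-1}$. The LRT statistic is
$(Q-D_\cC)/(1+D_\cC)$. To treat both at once, fix a continuous function $F(q,d)$ on
$\{0\le d\le q\}$ that is strictly decreasing in $d$ and has $F(q,0)=q$ and $F(q,q)=0$. Put
\[
T_K=F(Q,D_K). \tag{2.4}
\]
The choice $F(q,d)=(q-d)/(1+\xi d)$ gives the UIT for $\xi=0$ and the LRT for $\xi=1$. For
$\xi=n-1$ it gives, up to a constant factor, the LRT formula with $S/(n-1)$ in place of $S$, as
written in Tsai (2017a). Clearly
\[
T_{hK}(hw)=T_K(w),\qquad T_{K_1}\le T_{K_2}\quad\hbox{if }K_1\subseteq K_2. \tag{2.5}
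\]

We consider two kinds of test. The first has a constant critical value $c>0$, however chosen:
\[
\phi=1\{T_\cC(W)>c\}. \tag{2.6}
\]
For the second, note from (2.2) that under $H_0$ and given $V=hh'$, the vector $X$ is distributed
as $hZ$, where $Z$ has density proportional to $m(z,I)$ on the open unit ball. Let
$P_0(\cdot\mid V)$ denote this conditional law. For $0<\alpha<1$ the conditional test is
\[
\phi=1\{T_\cC(W)>c_\cC(V)\},\qquad c_K(V)=\inf\{t\mid P_0(T_K>t\mid V)\le\alpha\}. \tag{2.7}
\]
Here $c_{hK}(hVh')=c_K(V)$. For the orthant and the LRT statistic, (2.7) is the test of Wang and
McDermott (1998). The test of Tang (1994) is the LRT (2.6) for a halfspace.

Tsai (2017a) uses the method of Birnbaum (1955) and Stein (1956), which requires a convex
acceptance region. The convexity is quoted from earlier work; compare Theorem 1 of Tsai (2017b). It
fails already in the plane.

\state{Proposition 2.1}{Let $p=2$, and let $\cC$ be the positive quadrant or the halfplane
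$\{\theta_2\ge0\}$. For every $c>0$ the acceptance region of the UIT is non-convex, both in the
coordinates $(x,S)$ and in the coordinates $(x,V)$.}

\pf Put $x_{1:2}=x_1-S_{12}x_2/S_{22}$ and $S_{11:2}=S_{11}-S_{12}^2/S_{22}$. If $x_2\le0$ and
$x_{1:2}\ge0$, the minimum in (2.3) is attained at $u=(x_{1:2},0)'$ for both cones, and the UIT
statistic is $x_{1:2}^2/S_{11:2}$. For $\eta>0$ it therefore vanishes at the two points
\[
x^{(i)}=\begin{pmatrix}1\\-i\end{pmatrix},\qquad
S^{(i)}=\eta\begin{pmatrix}2&-i\\-i&i^2\end{pmatrix},\qquad i=1,2.
\]
Their midpoint in the coordinates $(x,S)$ has $x_{1:2}=1/10$ and $S_{11:2}=11\eta/10$. Their
midpoint in the coordinates $(x,V)$ is obtained from this one by adding $1/4$ to $S_{22}$. There
$S_{11:2}\le2\eta$, and $x_{1:2}\to1$ as $\eta\to0$. At both midpoints the statistic tends to
infinity as $\eta\to0$. \QED

We next show that the tests for a cone close to a halfspace are close to the halfspace test. Fix
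$k$ with $2\le k\le p$, let $L$ be the span of $e_1,\ldots,e_k$, and write $u_\perp=u-u_1e_1$. For
$M>0$ put
\[
H=\{u\in L\mid u_1\ge0\},\qquad K_M^\pm=\{u\in L\mid Mu_1\pm|u_\perp|\ge0\}. \tag{2.8}
\]
Thus $K_M^-\subseteq H\subseteq K_M^+$. Cones with interior points correspond to $k=p$.

\state{Lemma 2.1}{The quantile $c_H(V)$ is a constant $c_\alpha\in(0,\infty)$. Let $B\subset\cX$ be
compact and $\eta>0$. For all large $M$, every closed cone $K$ with
$K_M^-\subseteq K\subseteq K_M^+$ satisfies
\[
|T_K(w)-T_H(w)|\le\eta,\qquad|c_K(V)-c_\alpha|\le2\eta\qquad\hbox{for all }w=(x,V)\in B.
\]}

\pf As $M\to\infty$, the cones $K_M^-$ increase to a dense subset of $H$, so that
$D_{K_M^-}\downarrow D_H$. The cones $K_M^+$ decrease to $H$. At a fixed $w$ the minimizers in (2.3)
are bounded and their cluster points lie in $H$, so that $D_{K_M^+}\uparrow D_H$. By Dini's
theorem, $T_{K_M^\pm}\to T_H$ uniformly on compact subsets of $\cX$. The first inequality now follows
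from (2.5).

Every p.d.\ $V$ equals $hh'$ for some $h$ with $hH=H$. Indeed, one may take $h$ upper triangular
with positive diagonal in the ordered basis $e_2,\ldots,e_k,e_1,e_{k+1},\ldots,e_p$. Hence the
conditional law of $T_H$ is that of $T^*=T_H(Z,I)$, whatever $V$ is. Since $H$ contains the line
through $e_2$ and $(I-zz')^{-1}z=z/(1-|z|^2)$, we have $D_H<Q$ at $(z,I)$ whenever $z_2\ne0$. So
$T^*>0$ almost surely. The continuous function $T_H(z,I)$ takes every positive value on the ray
through $e_1$, so the distribution function of $T^*$ is strictly increasing on $(0,\infty)$.
Consequently $0<c_\alpha<\infty$ and
\[
P(T^*>c_\alpha-\eta)>\alpha>P(T^*>c_\alpha+\eta).
\]
Choose $r_0<1$ such that $P(|Z|>r_0)$ is smaller than the margins in both inequalities. Apply the
first part to the compact set of points $(V^{1/2}z,V)$ with $|z|\le r_0$ and $V$ occurring in $B$.
For large $M$ this gives
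\[
P_0(T_K>c_\alpha-2\eta\mid V)>\alpha>P_0(T_K>c_\alpha+2\eta\mid V),
\]
which proves the second inequality. \QED

\head{3. A local transfer of rejection probability.} In this section $c>0$ is fixed, and only the
cone $H$ is involved. We first work on the slice $V=I$, where $|x|<1$ and $Q=|x|^2/(1-|x|^2)$.
Define $r\in(0,1)$ by $r^2/(1-r^2)=c$, and consider the open sets
\[
\cA=\{x\mid|x|<1,\ T_H(x,I)<c\},\qquad\cR=\{x\mid|x|<1,\ T_H(x,I)>c\}.
\]
We shall use four facts.
\begin{itemize}
\item[(a)] If $|x|<r$, then $x\in\cA$, because $T_H\le Q$.
\item[(b)] If $x\in H$ and $r<|x|<1$, then $x\in\cR$, because $D_H=0$.
\item[(c)] If $x\notin H$ and $|x|=r$, then $x\in\cA$, because $D_H>0$.
\item[(d)] If $x=-te_1$ with $0<t<1$, then $x\in\cA$. Here $S$ is diagonal, the minimum in (2.3) is
attained at $0$, and $T_H=0$.
\end{itemize}

Put
\[
s=r^{1/3},\qquad\delta=\frac{(1-s)r}{8\sqrt p},\qquad\tau=\frac{\delta}{20},\qquad
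g=\delta I+(\delta e_1-se_2)e_1', \tag{3.1}
\]
\[
\gamma(t)=r(e_1\sin t+e_2\cos t),\qquad x_0=\gamma(0)=re_2,\qquad z=\gamma(-\tau). \tag{3.2}
\]
By (a) and (b), the arc $\gamma(t)$, $0<t\le\tau$, borders on both $\cA$ and $\cR$. By (c), its
continuation reaches the point $z$ of $\cA$. Fix $\zeta>0$ so small that the finite set
\[
Y=\{-se_1\}\cup\{\pm\tfrac r2e_i\mid1\le i\le p\}\cup\{z\pm\zeta e_i\mid1\le i\le p\} \tag{3.3}
\]
is contained in $\cA$. For $\nu\in R^p$ and p.d.\ $\Omega$ write
\[
\ell(\nu)=\max_{y\in Y}\nu'y,\qquad\omega(\nu)=\min(1,|\nu|^2),\qquad
\Gamma(\nu,\Omega)=\omega(\nu)\,e^{\ell(\nu)-\frac12\tr\Omega}. \tag{3.4}
\]

The first lemma says that the exponent in (2.2), near the boundary point $(x_0,I)$, never exceeds
its largest value at the accepted points $(y,I)$ and $g(y,I)$, $y\in Y$. This is where the lack of
convexity enters.

\state{Lemma 3.1}{For all $\nu\in R^p$ and all p.d.\ $\Omega$,
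\[
\nu'x_0+2\delta|\nu|-\tfrac12(1-\delta)\tr\Omega\le
\max\{\ell(\nu)-\tfrac12\tr\Omega,\ \ell(g'\nu)-\tfrac12\tr g'\Omega g\}.
\]}

\pf The maximum is at least the average of its two entries with weights $1-s$ and $s$. The points
$\pm\frac r2e_i$ give
\[
(1-s)\ell(\nu)\ge(1-s)r|\nu|/(2\sqrt p)=4\delta|\nu|.
\]
Since $ge_1=2\delta e_1-se_2$, the point $-se_1$ gives
\[
s\,\ell(g'\nu)\ge s^3\nu_2-2\delta s^2\nu_1\ge\nu'x_0-2\delta|\nu|.
\]
Finally, $gg'=\delta^2(I-e_1e_1')+(ge_1)(ge_1)'$ and $5\delta^2\le\delta\le s(1-s)$. Hence
$\|g\|^2\le s^2+5\delta^2\le s$, and
\[
(1-s)\tr\Omega+s\tr g'\Omega g\le(1-s+s^2)\tr\Omega\le(1-\delta)\tr\Omega.
\]
These three estimates prove the lemma. \QED

A modification of the test may add rejection probability on $\cA$ and remove it on $\cR$. By Jensen's
inequality, removing mass at $z$ and spreading it over $Y$, with the same mean, would increase the
power. This is not allowed, since $z\in\cA$. Both signs are available next to the arc, however, and
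extrapolation from the arc imitates the removal at $z$ very accurately.

\state{Lemma 3.2}{There is a constant $A>0$ with the following property. For every $\epsilon>0$
there are finitely many points $u_i$ and nonzero numbers $b_i$ such that $\sum b_i=0$, $u_i\in\cA$
if $b_i>0$, $u_i\in\cR$ if $b_i<0$, and
\[
\sum_ib_ie^{\nu'u_i}\ge\omega(\nu)\{Ae^{\ell(\nu)}-\epsilon e^{\nu'x_0+\delta|\nu|}\}
\qquad\hbox{for all }\nu\in R^p. \tag{3.5}
\]}

\pf Write $\rho(t)=e^t-1-t$.

(I). {\it The gain.} The point $z$ is interior to the convex hull of $Y$. Hence there are
$\zeta_0\in(0,1]$ and $\lambda_0>0$ such that every $z^*$ with $|z^*-z|\le\zeta_0$ has two
properties. The ball of radius $\zeta_0$ about $z^*$ lies in the hull, and
$z^*=\sum_{y\in Y}\lambda_yy$ with $\sum\lambda_y=1$ and all $\lambda_y\ge\lambda_0$. The first
property gives $\ell(\nu)-\nu'z^*\ge\zeta_0|\nu|$. The function $\rho$ is nonnegative on the real
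line, and for $t\ge0$
\[
\rho(t)=e^t\int_0^tve^{-v}\,dv\ge e^t\min(1,t^2)/(2e).
\]
Keeping only a term at which $\nu'y=\ell(\nu)$, we obtain
\[
\sum_y\lambda_ye^{\nu'y}-e^{\nu'z^*}=e^{\nu'z^*}\sum_y\lambda_y\rho(\nu'(y-z^*))
\ge A\,\omega(\nu)e^{\ell(\nu)}, \tag{3.6}
\]
where $A=\lambda_0\zeta_0^2/(2e)$.

(II). {\it Extrapolation.} Let $U$ be the open ball of radius $\delta/2$ about $x_0$ in complex
$p$-space. For complex $t$ with $|t|\le5\tau$ we have $|\gamma(t)-x_0|\le e^{|t|}-1<\delta/2$, so
$\gamma(t)\in U$. For an integer $N\ge2$ let
\[
t_j=\frac{j\tau}N,\qquad a_j=\prod_{i\ne j}\frac{-\tau-t_i}{t_j-t_i},\qquad1\le j\le N.
\]
The $a_j$ are the Lagrange coefficients for evaluation at $-\tau$. They are nonzero and sum to one.

Let $v$ be holomorphic on $U$, real at real points, and bounded in modulus by $R$. Cauchy's estimate
on discs of radius $4\tau$ gives $|(v\circ\gamma)^{(N)}|\le N!\,R(4\tau)^{-N}$ on $[-\tau,\tau]$.
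Since $\prod_j|\tau+t_j|\le(2\tau)^N$, the remainder formula for Lagrange interpolation yields
\[
\Big|v(z)-\sum_ja_jv(\gamma(t_j))\Big|\le2^{-N}R. \tag{3.7}
\]

Now move the nodes off the boundary by putting $x^{(j)}=(1+\eta\,{\rm sgn}\,a_j)\gamma(t_j)$. Take
$\eta\in(0,1)$ so small that $x^{(j)}\in U$ and $|x^{(j)}|<1$ for all $j$, and
\[
\sum_j|a_j|\,|x^{(j)}-\gamma(t_j)|\le2^{-N}. \tag{3.8}
\]
By (a) and (b), $x^{(j)}\in\cR$ if $a_j>0$, and $x^{(j)}\in\cA$ if $a_j<0$. Put
$z^*=\sum a_jx^{(j)}$. Apply (3.7) to $v(x)=b'(x-x_0)$ for real unit vectors $b$, and use (3.8).
This gives $|z^*-z|\le2^{1-N}$. For large $N$, therefore, $z^*\in U$ and step (I) applies to $z^*$.

(III). {\it The error.} Given $\nu\in R^p$, take $v(x)=\rho(\nu'(x-x_0))$. For complex $t$ we have
$|\rho(t)|\le|t|^2e^{|t|}$ and $|e^t-1|\le|t|e^{|t|}$. So both $v$ and its gradient are bounded on
$U$ by $R=|\nu|^2e^{\delta|\nu|/2}$. From (3.7), (3.8) and the bound on $|z^*-z|$,
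\[
\Big|\sum_ja_jv(x^{(j)})-v(z^*)\Big|\le2^{2-N}R.
\]
The affine terms in $v$ cancel on the left, because $\sum a_j=1$ and $\sum a_jx^{(j)}=z^*$. Hence
\[
\Big|\sum_ja_je^{\nu'x^{(j)}}-e^{\nu'z^*}\Big|
\le2^{2-N}C_\delta\,\omega(\nu)e^{\nu'x_0+\delta|\nu|}, \tag{3.9}
\]
where $C_\delta=\sup_{t\ge0}\max(1,t^2)e^{-\delta t/2}<\infty$.

Take $N$ so large that also $2^{2-N}C_\delta\le\epsilon$. Give the weight $\lambda_y$ to each
$y\in Y$ and the weight $-a_j$ to each $x^{(j)}$. These points and weights do not depend on $\nu$.
The weights have the required signs and sum to zero, and (3.5) follows from (3.6) and (3.9). \QED

It remains to smooth the point masses. For a continuous function $f$ with compact support in $\cX$,
write
\[
\hat f(\nu,\Omega)=\int f(w)\exp\{\nu'x-\tfrac12\tr\Omega V\}\,dw .
\]

\state{Proposition 3.1}{Let $A$ be as in Lemma 3.2. For every $\epsilon>0$ there are compact sets
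$B_+,B_-\subset\cX$ and a continuous function $f$ such that
\[
\{f>0\}\subseteq B_+\subseteq\{T_H<c\},\qquad\{f<0\}\subseteq B_-\subseteq\{T_H>c\},
\]
and, for all $\nu\in R^p$ and all p.d.\ $\Omega$,
\[
\hat f(0,\Omega)=0,\qquad
\hat f(\nu,\Omega)\ge(A-\epsilon)\Gamma(\nu,\Omega)-\epsilon\,\Gamma(g'\nu,g'\Omega g). \tag{3.10}
\]}

\pf Since $\|g\|<1$ and $\det g=2\delta^p\ne0$, the number $C_g=\|g^{-1}\|^2$ is finite and exceeds
one. Also $\omega(\nu)\le C_g\,\omega(g'\nu)$. Apply Lemma 3.2 with $\epsilon/C_g$ in place of
$\epsilon$.

Let $B_0$ be the set of pairs $(x,V)$ with $V$ symmetric, $|x|\le\eta$ and $\|V\|\le\eta$. Take
$\eta\in(0,\delta]$ so small that each set $(u_i,I)+B_0$ lies in $\cX$ and $T_H-c$ does not vanish
on it. Let $B_+$ be the union of these sets over $b_i>0$, and $B_-$ their union over $b_i<0$. Choose
a continuous even probability density $\beta$ supported in $B_0$, and put
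\[
f(x,V)=\sum_ib_i\,\beta(x-u_i,V-I).
\]
The stated inclusions hold. With $\hat\beta$ defined in the same way as $\hat f$,
\[
\hat f(\nu,\Omega)=\hat\beta(\nu,\Omega)\,e^{-\frac12\tr\Omega}\sum_ib_ie^{\nu'u_i},
\]
which vanishes at $\nu=0$. By Jensen's inequality and the choice of $B_0$,
\[
1\le\hat\beta(\nu,\Omega)\le\exp\{\delta|\nu|+\tfrac12\delta\tr\Omega\}.
\]
Use the lower bound on the positive term of (3.5) and the upper bound on the negative term. The
result is
\[
\hat f(\nu,\Omega)\ge A\,\Gamma(\nu,\Omega)-\frac{\epsilon}{C_g}\,\omega(\nu)
\exp\{\nu'x_0+2\delta|\nu|-\tfrac12(1-\delta)\tr\Omega\}.
\]
By Lemma 3.1, the subtracted term is at most
$\epsilon\{\Gamma(\nu,\Omega)+\Gamma(g'\nu,g'\Omega g)\}$. \QED

\head{4. $D$-inadmissibility.} The last term in (3.10) is a small multiple of the gain produced by
the image of $f$ under $g$. We therefore integrate the images of $f$ over a set of matrices that is
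closed under right multiplication by $g$. The matrices $h$ for which $h^{-1}\cC$ is close to $H$
form such a set. By the dimension of a cone we mean the dimension of its linear span.

\state{Theorem 4.1}{Let $n\ge p+1$, and let $\cC\subseteq R^p$ be a closed convex cone of dimension
at least two that is not a linear subspace. Let $\phi$ be the test $(2.6)$ with any $c>0$, or the
conditional test $(2.7)$ with any $0<\alpha<1$; in particular, $\phi$ may be the UIT or the LRT. Then
there is a test $\psi$ such that, for every p.d.\ $\Sigma$,
\[
E_{0,\Sigma}\psi=E_{0,\Sigma}\phi,\qquad
E_{\theta,\Sigma}\psi>E_{\theta,\Sigma}\phi\quad\hbox{for all }\theta\in R^p\setminus\{0\}. \tag{4.1}
\]
Moreover, $\psi(bw)=\psi(w)$ for every nonsingular matrix $b$ with $b\,\cC=\cC$. Thus $\phi$ is
$d$-inadmissible and $\alpha$-inadmissible, even among invariant tests.}

\pf (I). {\it Coordinates and constants.} Let $k$ be the dimension of $\cC$. As $\cC$ is not a
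subspace, some nonzero linear functional on its span is nonnegative on $\cC$. This functional is
positive on the relative interior of $\cC$. After a linear change of the observations we may
therefore assume, in the notation (2.8), that $\cC$ spans $L$, that $\cC\subseteq H$, and that $e_1$
is a relative interior point of $\cC$. For the conditional test put $c=c_\alpha$, the constant of
Lemma 2.1. In both cases take $s,\delta,g,\Gamma$ and $A$ from Section 3 for this $c$.

Let $G$ be the group of nonsingular matrices $h$ with $hL=L$. They are block upper triangular, with
diagonal blocks $h_{11}$ and $h_{22}$ of orders $k$ and $p-k$. With $dh$ the Lebesgue measure on the
free entries, put
\[
d\mu(h)=|\det h_{11}|^{-p}\,|\det h_{22}|^{-(p-k)}\,dh,\qquad
d\lambda(h)=|\det h|^n\,d\mu(h). \tag{4.2}
\]
The factor involving $h_{22}$ is absent if $k=p$. The Jacobian of $h\mapsto bh$ is
$|\det b_{11}|^p|\det b_{22}|^{p-k}$, so $\mu$ is left invariant. Note that $g\in G$. The map
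$h\mapsto hg$ is linear and multiplies the density of $\lambda$ by a constant. Hence there is
$\chi\in(0,\infty)$ such that
\[
\int_G\Phi(hg)\,d\lambda(h)=\chi\int_G\Phi(h)\,d\lambda(h) \tag{4.3}
\]
for all measurable $\Phi\ge0$. Take $f$, $B_+$ and $B_-$ from Proposition 3.1 with
$\epsilon=A/\{2(1+\chi)\}$.

(II). {\it The set of matrices.} For $M\ge s/\delta$ let
\[
\cS=\{h\in G\mid K_M^-\subseteq h^{-1}\cC\subseteq K_M^+\}, \tag{4.4}
\]
a closed subset of $G$. With $K=h^{-1}\cC$, equivariance shows that $\phi(hw)$ equals
$1\{T_K(w)>c\}$ for the test (2.6), and $1\{T_K(w)>c_K(V)\}$ for the test (2.7). The function
$|T_H-c|$ is bounded away from zero on $B_+\cup B_-$. By Lemma 2.1 we can therefore fix $M$ so large
that, for every $h\in\cS$,
\[
\phi(hw)=0\quad(w\in B_+),\qquad\phi(hw)=1\quad(w\in B_-). \tag{4.5}
\]

The set $\cS$ has interior points in $G$. Indeed, for small $\eta>0$ the matrix
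$h_0={\rm diag}(1,\eta,\ldots,\eta)$ satisfies $h_0K_{2M}^-\subseteq\cC\subseteq H=h_0H$. Relative to
$L$, the unit vectors of $K_M^-$ form a compact subset of the interior of $K_{2M}^-$, and those of
$H$ form a compact subset of the interior of $K_M^+$. So $bK_M^-\subseteq K_{2M}^-$ and
$b^{-1}H\subseteq K_M^+$ for all $b\in G$ near $I$, and then $h_0b\in\cS$.

Next we show that
\[
\cS g\subseteq\cS. \tag{4.6}
\]
For $u\in L$ we have $(gu)_1=2\delta u_1$ and $(gu)_\perp=\delta u_\perp-su_1e_2$. If $u\in K_M^-$,
then
\[
|(gu)_\perp|\le(\delta M+s)u_1\le M(gu)_1.
\]
Thus $g$ maps $K_M^-$ into itself. Being an automorphism of $L$, it also maps the relative interior
of $-K_M^-$ into itself, and this interior is $L\setminus K_M^+$. It follows that
$K_M^-\subseteq g^{-1}K_M^-$ and $g^{-1}K_M^+\subseteq K_M^+$. Applying $g^{-1}$ to the inclusions in
(4.4) proves (4.6).

(III). {\it The new test.} The function $f_0=f/m$ is continuous with compact support in $\cX$. Put
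\[
\Delta(w)=\int_\cS f_0(h^{-1}w)\,d\mu(h). \tag{4.7}
\]
Every $w\in\cX$ has the form $b(x,I)$ with $b$ upper triangular, hence in $G$. Let ${\cal V}$ be the
compact set of p.d.\ matrices that occur in $B_+\cup B_-$. By left invariance,
\[
\int_G|f_0(h^{-1}w)|\,d\mu(h)\le\sup|f_0|\cdot\mu\{h\in G\mid(h'h)^{-1}\in{\cal V}\}. \tag{4.8}
\]
The set on the right is compact, so the bound is a finite constant $C_0$. Define
\[
\psi=\phi+\Delta/(1+C_0). \tag{4.9}
\]
If $\Delta(w)>0$, then $h^{-1}w\in B_+$ for some $h\in\cS$, and $\phi(w)=0$ by (4.5). In the same
way, $\Delta(w)<0$ forces $\phi(w)=1$. Hence $0\le\psi\le1$, and $\psi$ is a test.

If $b\,\cC=\cC$, then $b\in G$ and $b\,\cS=\cS$. Left invariance of $\mu$ gives
$\Delta(bw)=\Delta(w)$. Since $\phi$ is invariant under $b$, so is $\psi$.

(IV). {\it The power.} The law of $h^{-1}W$ is (2.2) with $\nu$, $\Omega$ and
$\kappa(\theta,\Sigma)$ replaced by $h'\nu$, $h'\Omega h$ and $|\det h|^n\kappa(\theta,\Sigma)$.
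Fubini's theorem applies by (4.8), and gives
\[
E_{\theta,\Sigma}\Delta=\kappa(\theta,\Sigma)\int_\cS\hat f(h'\nu,h'\Omega h)\,d\lambda(h). \tag{4.10}
\]
If $\theta=0$, the integrand vanishes by (3.10). This proves the equality in (4.1).

Let $\theta\ne0$, and put
\[
\Phi(h)=\Gamma(h'\nu,h'\Omega h),\qquad J=\int_\cS\Phi(h)\,d\lambda(h).
\]
Since $Y$ lies in the unit ball, $\Phi(h)\le\exp\{|h'\nu|-\frac12\tr h'\Omega h\}$. Since $n>p$, the
density of $\lambda$ is bounded by a polynomial in the entries of $h$. Therefore $J<\infty$. Also
$J>0$, because $\Phi>0$ and $\cS$ has interior points. By (4.6) and (4.3),
\[
\int_\cS\Phi(hg)\,d\lambda(h)\le\int_G1_\cS(hg)\Phi(hg)\,d\lambda(h)=\chi J.
\]
By (3.10), the integrand in (4.10) is at least $(A-\epsilon)\Phi(h)-\epsilon\Phi(hg)$. Consequently
\[
E_{\theta,\Sigma}\Delta\ge\kappa(\theta,\Sigma)\{A-\epsilon(1+\chi)\}J
=\tfrac12\kappa(\theta,\Sigma)AJ>0.
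\]
This completes the proof of (4.1). \QED

The improvement (4.1) holds at every parameter point. So $\phi$ stays inadmissible if the
alternative is replaced by any nonempty set of nonzero means, or if $\Sigma$ is confined to any
nonempty set of p.d.\ matrices. Nor is $\phi$ a Bayes test for any proper prior that gives positive
mass to $\theta\ne0$. For the orthant, $\psi$ does not depend on the units of measurement or on the
order of the variables. The theorem also covers the tests of Tang (1994) and of Wang and McDermott
(1998), which were themselves proposed as improvements on the LRT.

For cones with interior points, the class considered by Tsai (2017a), we obtain a complete answer.

\state{Theorem 4.2}{Let $n\ge p+1$, let $\cC$ be a closed convex cone with interior points, and let
$\phi$ be the UIT, the LRT or any other test of the form $(2.6)$, with $c>0$. For problem $(1.1)$ the
following are equivalent: {\rm(i)} $\phi$ is $d$-admissible; {\rm(ii)} $\phi$ is
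$\alpha$-admissible; {\rm(iii)} $p=1$ or $\cC=R^p$.}

\pf If (iii) fails, Theorem 4.1 excludes (i) and (ii). If $\cC=R^p$, then $T_\cC=Q$ and $\phi$ is
Hotelling's test, which is $d$-admissible by Stein (1956). If $p=1$ and $\cC$ is a halfline, then
$\phi$ is the one-sided $t$-test. Its $d$-admissibility is classical, and is also a case of
Proposition 5.1 below. Both tests have constant rejection probability under $H_0$. Any competitor of
no larger size thus satisfies the first inequality in (1.2), so they are $\alpha$-admissible as
well. \QED

\head{5. Union-intersection tests with fixed directions.} The UIT rejects when one of the Student
ratios $b'X/(b'Sb)^{1/2}$ with $b\in S^{-1}\cC\setminus\{0\}$ is large. This set of directions
depends on the data. When the principle of Roy (1953) is applied with directions fixed in advance,
the conclusion sought by Tsai (2017a) is valid for every cone. The argument is that of Stein (1956),
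and we include it only to check that the alternatives it needs lie in $\cC$.

\state{Proposition 5.1}{Let $t>0$, and let ${\cal B}$ be a nonempty set of vectors $b$, each of which
satisfies $b'u>0$ for some $u\in\cC$. The test $\phi$ that rejects if and only if
$b'X>t(b'Sb)^{1/2}$ for some $b\in{\cal B}$ is $d$-admissible for problem $(1.1)$.}

\pf Put $\Lambda_a(w)=a'x-\frac12a'Va-t^2/(2+2t^2)$. Maximizing over positive multiples $a$ of $b$
shows that $b'x>t(b'Sb)^{1/2}$ holds exactly when $\Lambda_a(w)>0$ for one of them. The rejection
region is thus a union of open sets $\{\Lambda_a>0\}$, and countably many of these suffice.

Let $\psi$ satisfy (1.2). By sufficiency we may take it to be a function of $W$. Suppose that
$\psi<1$ on a subset of positive measure of one of the sets $\{\Lambda_a>0\}$. Choose $u\in\cC$ with
$a'u>0$. The matrix $\Sigma_0=uu'/(a'u)+I-aa'/|a|^2$ is p.d., and $\Sigma_0a=u$. For $j\ge1$ the
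natural parameter $(\nu,\Omega)=(ja,\Sigma_0^{-1}+jaa')$ has mean
\[
\theta=n^{-1/2}ju/(1+ja'u)\in\cC\setminus\{0\}.
\]
At this alternative, $E(\psi-\phi)$ is a positive multiple of
\[
E_{0,\Sigma_0}\{(\psi-\phi)e^{j\Lambda_a}\}\le
1-E_{0,\Sigma_0}\big[(1-\psi)e^{j\Lambda_a}1\{\Lambda_a>0\}\big].
\]
The right side tends to $-\infty$ as $j\to\infty$, contrary to (1.2). Hence $\psi\ge\phi$ almost
everywhere, and the first inequality in (1.2) forces $\psi=\phi$ almost everywhere. \QED

In particular, the test based on the largest coordinatewise Student ratio is $d$-admissible for the
orthant.

The test (4.9) is randomized, and the gain that our estimates guarantee is very small. It
establishes inadmissibility and is not intended for practical use. We have not determined the
largest possible gain. Theorem 4.1 also says nothing about a halfline or a proper linear subspace in
dimension $p\ge2$, where the arc used in Section 3 is not available. For subspaces, see Marden and
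Perlman (1980).

\vspace{0.5cm}
\centerline{REFERENCES}
\begin{description}

\item {\sc Birnbaum, A.} (1955). Characterizations of complete classes of tests of some
multiparametric hypotheses, with applications to likelihood ratio tests. {\it Ann. Math. Statist.}
{\bf 26} 21--36.

\item {\sc Lehmann, E. L.} (1986). {\it Testing Statistical Hypotheses}, 2nd edition. Wiley, New York.

\item {\sc Marden, J. I.} (1982). Minimal complete classes of tests of hypotheses with multivariate
one-sided alternatives. {\it Ann. Statist.} {\bf 10} 962--970.

\item {\sc Marden, J. I.} and {\sc Perlman, M. D.} (1980). Invariant tests for means with covariates.
{\it Ann. Statist.} {\bf 8} 25--63.

\item {\sc Marden, J. I.} and {\sc Perlman, M. D.} (1990). On the inadmissibility of step-down
procedures for the Hotelling $T^2$ problem. {\it Ann. Statist.} {\bf 18} 172--190.

\item {\sc Perlman, M. D.} (1969). One-sided testing problems in multivariate analysis. {\it Ann.
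Math. Statist.} {\bf 40} 549--567.

\item {\sc Perlman, M. D.} and {\sc Wu, L.} (1999). The Emperor's new tests. {\it Statist. Sci.}
{\bf 14} 355--369.

\item {\sc Roy, S. N.} (1953). On a heuristic method of test construction and its use in multivariate
analysis. {\it Ann. Math. Statist.} {\bf 24} 220--238.

\item {\sc Sen, P. K.} and {\sc Tsai, M.-T.} (1999). Two-stage likelihood ratio and
union-intersection tests for one-sided alternatives: multivariate mean with nuisance dispersion
matrix. {\it J. Multivariate Anal.} {\bf 68} 264--282.

\item {\sc Silvapulle, M. J.} (1995). A Hotelling's $T^2$-type statistic for testing against
one-sided hypotheses. {\it J. Multivariate Anal.} {\bf 55} 312--319.

\item {\sc Stein, C.} (1956). The admissibility of Hotelling's $T^2$-test. {\it Ann. Math. Statist.}
{\bf 27} 616--623.

\item {\sc Tang, D.-I.} (1994). Uniformly more powerful tests in a one-sided multivariate problem.
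{\it J. Amer. Statist. Assoc.} {\bf 89} 1006--1011.

\item {\sc Tsai, M.-T.} (2017a). Towards an unified theory for testing statistical hypothesis:
Multinormal mean with nuisance covariance matrix. arXiv:1710.06573.

\item {\sc Tsai, M.-T.} (2017b). Admissibility of invariant tests for means with covariates.
arXiv:1704.00530.

\item {\sc Tsai, M.-T.} (2024). Towards a unified theory for testing statistical hypothesis:
Multinormal mean with nuisance covariance matrix. arXiv:2411.12532.

\item {\sc Wang, Y.} and {\sc McDermott, M. P.} (1998). Conditional likelihood ratio test for a
nonnegative normal mean vector. {\it J. Amer. Statist. Assoc.} {\bf 93} 380--386.

\end{description}

\end{document}
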